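\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newenvironment{reflist}{\begin{list}{}{\itemsep=3pt \leftmargin=0.2in \itemindent=-0.2in}}{\end{list}}
\newcommand{\ep}{\epsilon}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{R\'enyi Entropy Functionals at Finite Resolution\\ and Sphere Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $U$-statistic estimators of R\'enyi entropy functionals count $\ep$-close observations, so at a given $\ep$ they estimate coincidence probabilities and the corresponding $\ep$-entropies. We ask which extremal properties of R\'enyi entropy these quantities inherit. Let $\Delta$ be the optimal sphere packing density in $R^d$. We show that every distribution can be moved by at most $\ep$ to a density whose R\'enyi entropies are at least its $\ep$-entropies minus $\log(2^d\Delta)$. Conversely, every density can be moved by at most $\ep$ to a distribution whose $\ep$-entropies are at least its R\'enyi entropies plus $\log(2^d\Delta)$. Both statements hold for all $\ep$ and $d$, and the constant is sharp. Consequently, the largest $\ep$-entropy under a covariance constraint exceeds the Student-$r$ entropy by $\log(2^d\Delta)+\mathrm{O}(\ep)$, and the same constant is the largest increase of the entropy estimator under vanishing perturbations of the data. For two distributions, we find the limit of the best match in the coincidence version of the Bregman distance, which is not the query density. We also identify the best constants in H\"older's inequality for coincidence probabilities, and obtain sharp bounds for approximate joins in databases.
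\end{abstract}

\section{Introduction}

For a random vector $X$ in $R^d$ with density $p_X(x)$ and an order $s>0$, $s\ne1$, the R\'enyi entropy is
\[
h_s(X):=\frac{1}{1-s}\log q_s(X),\qquad q_s(X):=\int_{R^d}p_X(x)^s\,dx .
\]
Given a second vector $Y$ and $\rb=(r_1,r_2)$, one also has the R\'enyi entropy functionals $q_\rb:=\int p_X^{r_1}p_Y^{r_2}$. K\"allberg et al.\ (2011) estimate these by counting $\ep$-close observations (see also Leonenko and Seleznjev, 2010, and K\"allberg and Seleznjev, 2012). Write $p_{X,\ep}(x):=P(\|X-x\|<\ep)$. The counts are unbiased for the \emph{$\ep$-coincidence probabilities}
\[
q_{s,\ep}(X):=\E\,p_{X,\ep}(X)^{s-1},\qquad
q_{\rb,\ep}(X,Y):=\E\,p_{X,\ep}(X)^{r_1-1}p_{Y,\ep}(X)^{r_2},
\]
which make sense for arbitrary distributions. Let $b_\ep$ be the volume of an $\ep$-ball and $r:=r_1+r_2$. Put $\tilde q_{s,\ep}:=q_{s,\ep}/b_\ep^{s-1}$ and $\tilde q_{\rb,\ep}:=q_{\rb,\ep}/b_\ep^{r-1}$, and define the \emph{$\ep$-entropy}
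\[
h_{s,\ep}(X):=\frac{1}{1-s}\log\tilde q_{s,\ep}(X).
\]

For fixed bounded continuous densities and integer orders, these normalized quantities tend to their R\'enyi counterparts as $\ep\to0$. The applications proposed in K\"allberg et al.\ (2011), however, involve optimization over distributions. Distribution identification relies on the fact that the Student-$r$ density maximizes $h_s$ for a given covariance. Image matching relies on the fact that the Bregman distance is minimized by the query density. For exact joins, the join size is at most the geometric mean of the self-join sizes. What becomes of these three facts for the quantities that are actually estimated? We show that each fails by an amount that does not vanish with $\ep$, and we identify that amount.

Some related extremal problems are well understood. The $\ep$-entropy is, up to a constant, the logarithm of a diversity index of Leinster and Cobbold (2012). If only the support of $X$ is constrained, then the largest diversity is the packing number of the support. This is due to Motzkin and Straus (1965) for $s=2$ and to Leinster and Meckes (2016) for all orders, on finite spaces. Packing numbers are related to the packing density in Kolmogorov and Tikhomirov (1959), Groemer (1963), and Cohn and Salmon (2021). In statistical physics, dense systems with bounded repulsion are known to form clumps (see, e.g., Likos et al., 1998, and S\"ut\H{o}, 2011). Bounds for coincidence probabilities of order two in terms of packing numbers are given in Alon and Yuster (1995) and Li and Madiman (2019). The bound for exact joins appears in Alon et al.\ (2002), and Rafiei and Deng (2018) note that it fails for approximate joins.

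Our main result compares $\ep$-entropy with R\'enyi entropy for an arbitrary distribution, with the sharp constant and no error term. The results for constrained supports correspond to uniform densities. The general comparison also handles moment constraints and non-uniform limits, and we have not found it in the literature. For two distributions, we replace packing-number bounds by an exact formula that is valid for all orders. The formula shows that the packing number is not the best constant in the Euclidean plane.

The following notation is used below. Unless stated otherwise, $\|\cdot\|$ is any norm on $R^d$, and $B_\ep(x)$ is the open ball. Open and closed balls give the same functionals for distributions with densities. We write $A^\ep$ for the closed $\ep$-neighbourhood of a set $A$, $\vol(A)$ for its volume, and $|D|$ for the cardinality of $D$. A set is \emph{$\ep$-separated} if its points are at mutual distances at least $\ep$. For compact $A$, let $N(A)$ be the largest cardinality of an $\ep$-separated subset. Let $\Delta$ be the optimal density of packings by translates of the unit ball, and put
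\[
\gamma:=2^d\Delta,\qquad
\rho:=\frac{\gamma}{b_\ep}=\lim_{L\to\infty}\frac{N([0,L]^d)}{L^d}.
\]
The last equality is standard, and $\gamma\ge2$ by the Minkowski--Hlawka theorem (see, e.g., Rogers, 1964). If $s>1$ and $X$ has no density, we set $q_s(X):=\infty$ and $h_s(X):=-\infty$.

Section \ref{se:Main} states the results, first for one distribution and then for two. Section \ref{se:App} returns to approximate joins, image matching, and distribution identification, with explicit examples. All proofs are given in Section \ref{se:Proofs}.

\section{Main Results}\label{se:Main}

\subsection{One Distribution}

The first theorem says that, up to displacements of size $\ep$, the constant $\log\gamma$ is exactly what can be gained by measuring entropy at resolution $\ep$.

\begin{theorem}\label{th:main}
Let $\ep>0$.

\noindent (i) Every random vector $X$ can be coupled with a vector $X'$ having a density so that $\|X-X'\|\le\ep$ a.s.\ and
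\[
h_s(X')\ge h_{s,\ep}(X)-\log\gamma\quad\mbox{for all } s>0,\ s\neq1 .
\]
(ii) There are an $\ep$-separated set $S$ and a randomized rounding rule $x\mapsto x^\circ\in S$, depending only on the norm and on $\ep$, such that for every $X$ with a density, $\|X-X^\circ\|\le\ep$ a.s.\ and
\[
h_{s,\ep}(X^\circ)\ge h_s(X)+\log\gamma\quad\mbox{for all } s>0,\ s\neq1 .
\]
(iii) For no $s$ can $\log\gamma$ be decreased in (i) or increased in (ii), even if displacements up to an arbitrary fixed $R<\infty$ are allowed.
\end{theorem}

\noindent\textbf{Remark.} The proof needs no knowledge of the densest packings. If a lattice packing is densest, then rounding to the nearest point of that lattice, scaled to minimal distance $\ep$, serves in (ii). On the line this is ordinary rounding to a multiple of $\ep$.

\medskip
Next we consider limits as $\ep\to0$ and the estimator itself. For an integer $r\ge2$ and points $x_1,\dots,x_n$, let $k_i:=|\{j:\|x_j-x_i\|<\ep\}|$. The one-sample estimators of K\"allberg et al.\ (2011) can be written as
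\[
Q_n:=\frac1n\sum_{i=1}^n\binom{k_i-1}{r-1}\Big/\binom{n-1}{r-1},\qquad
\tilde Q_n:=\frac{Q_n}{b_\ep^{r-1}},\qquad
H_n:=\frac{\log\max(\tilde Q_n,1/n)}{1-r}.
\]
To describe extremal distributions, let $V$ have the distribution of $X$ reweighted by $p_{X,\ep}^{s-1}/q_{s,\ep}(X)$. Given $V$, let $V_1,V_2$ be independent copies of $X$ conditioned to lie in $B_\ep(V)$, and put
\[
\theta_{s,\ep}(X):=P(\|V_1-V_2\|\ge\ep).
\]
This measures how far $\ep$-closeness is from being transitive. It vanishes for a distribution made of small, well separated clumps. For a fixed bounded continuous density on the line, it tends to $1/4$.

\begin{theorem}\label{th:limit}
Let $\ep=\ep(n)\to0$.

\noindent (i) If $s>1$ and $Z_n\to Z$ in distribution, then $\limsup h_{s,\ep}(Z_n)\le h_s(Z)+\log\gamma$. If moreover $s\ge2$ and $h_{s,\ep}(Z_n)\to h_s(Z)+\log\gamma>-\infty$, then $\theta_{s,\ep}(Z_n)\to0$.

\noindent (ii) Let $n\ep^d\to\infty$ and $q_r(X)<\infty$. For any array of data whose empirical distributions converge weakly to the distribution of $X$,
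\[
\limsup_{n\to\infty}H_n\le h_r(X)+\log\gamma .
\]
(iii) Under the conditions of (ii), compute $H_n$ from an i.i.d.\ sample of $X$ after rounding each observation independently as in Theorem \ref{th:main}(ii). Then $H_n\to h_r(X)+\log\gamma$ in probability.
\end{theorem}

For $s>1$, the Student-$r$ density is the unique maximizer of $h_s$ among densities with a given mean and covariance matrix $\Sigma$ (Costa et al., 2003). Denote its entropy by $h_s^*(\Sigma)$. By scaling, $h_s^*(\Sigma)-\frac12\log\det\Sigma$ depends only on $s$ and $d$. We write $\Sigma'\preceq\Sigma$ if $\Sigma-\Sigma'$ is positive semidefinite.

\begin{theorem}\label{th:max}
Let the norm be Euclidean, $s>1$, and let $\sigma^2>0$ be the least eigenvalue of $\Sigma$. Then
\[
d\log\Big(1-\frac\ep\sigma\Big)\le
\sup_{\mathrm{Cov}(X)\preceq\Sigma}h_{s,\ep}(X)-h_s^*(\Sigma)-\log\gamma
\le d\log\Big(1+\frac\ep\sigma\Big),
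\]
where the upper bound holds for all $\ep>0$ and the lower bound for $\ep<\sigma$. Suppose that centred vectors $Z_\ep$ with $\mathrm{Cov}(Z_\ep)\preceq\Sigma$ come within $\mathrm{o}(1)$ of the supremum as $\ep\to0$. Then $Z_\ep$ converges in distribution to the Student-$r$ law, and $\theta_{s,\ep}(Z_\ep)\to0$ if $s\ge2$.
\end{theorem}

Thus the maximizers have the Student-$r$ shape on the large scale, and for $s\ge2$ they break into clumps on the scale $\ep$.

\subsection{Two Distributions}

For an integer $s\ge2$, the plug-in estimator of the Bregman distance has mean
\[
B_{s,\ep}(X,Y):=\tilde q_{s,\ep}(Y)+\frac{1}{s-1}\,\tilde q_{s,\ep}(X)-\frac{s}{s-1}\,\tilde q_{(1,s-1),\ep}(X,Y).
\]
We fix a query $Y$ and look for the best match $X$ among all distributions.

\begin{theorem}\label{th:breg}
Let $p_Y(x)$ be continuous with compact support, and let $c>0$ be the number for which
\[
g^*(x):=\gamma\,\big(p_Y(x)^{s-1}-c\big)_+^{1/(s-1)}
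\]
is a probability density. As $\ep\to0$, $\inf_XB_{s,\ep}(X,Y)$ tends to a negative limit. Any vectors $X_\ep$ that come within $\mathrm{o}(1)$ of the infimum converge in distribution to the law with density $g^*$, and $g^*\ne p_Y$.
\end{theorem}

\noindent\textbf{Remark.} Theorems \ref{th:max} and \ref{th:breg} remain true if only infinitely differentiable densities compete. Indeed, their extremal values are approached by bounded vectors $X^\circ$ with $\ep$-separated support. For $0<\eta<1$, let $W$ be an independent vector with a smooth density supported in $B_{\eta\ep/2}(0)$. Then $(1+\eta)X^\circ+W$ has the same $\ep$-entropies as $X^\circ$, and we may let $\eta\to0$.

\medskip
We turn to H\"older's inequality $q_\rb\le q_r(X)^{r_1/r}q_r(Y)^{r_2/r}$. Here $R^d$ may be replaced by any separable metric space, and we allow a second radius $\delta\ge\ep$. For finite $\delta$-separated sets $\mathcal A$ and $\mathcal B$, let $M=(M_{xy})_{x\in\mathcal A,\,y\in\mathcal B}$ be the matrix with $M_{xy}=1$ if $y\in B_\ep(x)$ and $M_{xy}=0$ otherwise. Put
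\[
\Lambda_r:=\sup_{\mathcal A,\mathcal B}\|M\|_{\ell_r\to\ell_r}.
\]

\begin{theorem}\label{th:holder}
Let $r_1,r_2\ge1$ and $\delta\ge\ep$. The least constant $C$ such that
\[
q_{\rb,\ep}(X,Y)\le C\,q_{r,\delta}(X)^{r_1/r}\,q_{r,\delta}(Y)^{r_2/r}
\]
for all $X$ and $Y$ is $C=\Lambda_r^{r_2}$. It has the following values.

\noindent (i) For the maximum norm in $R^d$ and $\delta=\ep$, $\Lambda_r=2^d$.

\noindent (ii) For the Euclidean norm in $R^d$ and $\delta\ge\sqrt2\,\ep$,
\[
\Lambda_r=\min\Big(d+1,\ \Big\lceil\frac{2\ep^2}{\delta^2-2\ep^2}\Big\rceil\Big),
\]
which is read as $d+1$ when $\delta=\sqrt2\,\ep$.

\noindent (iii) For the Hamming distance on $F^d$, where $F$ is a finite field with at least $d$ elements, and $\delta=\ep=k+1\le d$ with $k\geq 1$ an integer, $\Lambda_r=\binom dk$.

\noindent (iv) For the Euclidean plane and $\delta=\ep$, $4<\Lambda_2\le2\sqrt6$.
\end{theorem}

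In (i)--(iii), $\Lambda_r$ is the largest number of $\delta$-separated points in an $\ep$-ball. In (iv) that number is $5>2\sqrt6$. We do not determine the exact Euclidean constant for $\delta=\ep$ and $d\ge2$.

\section{Applications and Examples}\label{se:App}

\subsection{Sizes of Approximate Joins}

For tables $T_1$ and $T_2$, let $|T_1\Join_\ep T_2|$ be the number of ordered pairs of $\ep$-close records, one from each table. In a self-join, each record is also paired with itself. Theorem \ref{th:holder}, applied to the two empirical distributions, gives
\[
|T_1\Join_\ep T_2|\le\Lambda_2\,\sqrt{|T_1\Join_\delta T_1|\;|T_2\Join_\delta T_2|}.
\]
The constant is optimal, since weights can be approximated by multiplicities. For $\delta=\ep$, it equals $2^d$ when each of $d$ numerical attributes is matched with a tolerance. It equals $\binom dk$ when records over a large alphabet may disagree in $k$ attributes. For Euclidean matching, it is bounded independently of the dimension if $\delta>\sqrt2\,\ep$, and it equals $d+1$ at $\delta=\sqrt2\,\ep$.

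\medskip\noindent\textbf{Example 1.} Let $T_1=\{2,4,\dots,2n\}$, $T_2=\{1,3,\dots,2n-1\}$, and $\ep=3/2$. Both self-joins have size $n$, while the join has size $2n-1$.

\subsection{Retrieval by the Bregman Distance}

Suppose that images are ranked by $B_{s,\ep}$ against a query. By Theorem \ref{th:breg}, a sufficiently rich database contains images that rank above an exact copy of the query. The best of them discard the low-density part of the query and amplify its peaks.

\medskip\noindent\textbf{Example 2.} Let the query be a centred Student-$r$ density, so that $p_Y(x)^{s-1}$ is proportional to $(1-x^TC^{-1}x)_+$ for a positive definite matrix $C$. Then $g^*(x)=t^{-d}p_Y(x/t)$, where $t^{d+2/(s-1)}=1/\gamma$. For $d=1$ and $s=2$, the variance of the limiting best match is $2^{-2/3}\approx0.63$ times that of the query.

\subsection{Maximum Entropy and Distribution Identification}

For the Euclidean norm, $\gamma$ is known in the following dimensions (see Conway and Sloane, 1999, Hales, 2005, Viazovska, 2017, and Cohn et al., 2017):
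\[
\begin{array}{c|ccccc}
d&1&2&3&8&24\\\hline
\gamma&2&2\pi/\sqrt3&4\sqrt2\,\pi/3&2\pi^4/3&2^{24}\pi^{12}/12!\\
\log\gamma&0.69&1.29&1.78&4.17&10.39
\end{array}
\]
In general $\gamma\ge c\,d^2$ for an absolute constant $c>0$ (Klartag, 2025), so the excess entropy is unbounded in $d$.

\medskip\noindent\textbf{Example 3.} For $d=s=2$ and $\Sigma=\sigma^2I$, the Student-$r$ density has $q_2=2/(9\pi\sigma^2)$. By Theorem \ref{th:max}, any i.i.d.\ planar vectors $X_1,X_2$ with covariance $\preceq\sigma^2I$ satisfy
\[
P(\|X_1-X_2\|<\ep)\ge\frac{\ep^2}{3\sqrt3\,\pi\,(\sigma+\ep)^2}\qquad\mbox{for all }\ep>0,
\]
and the constant $3\sqrt3\,\pi$ is optimal.

\medskip
A maximum entropy test of the Student-$r$ hypothesis uses the statistic $h_r^*(\hat\Sigma_n)-H_n$, where $\hat\Sigma_n$ is the sample covariance. It estimates the deficit $D:=h_r^*(\Sigma)-h_r(X)\ge0$. Let $n\ep^d\to\infty$. By Theorem \ref{th:limit}, rounding at the scale $\ep$ changes the limit to $D-\log\gamma$, and no uniformly vanishing displacement of the observations gives a smaller limit. Hence the statistic stays bounded away from zero under all such displacements exactly when $D>\log\gamma$.

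\medskip\noindent\textbf{Example 4.} For $d=1$, $r=2$, and unit variance, the Student-$r$ density has $q_2=3/(5\sqrt5)$ and the exponential density has $q_2=1/2$. So $D=\log(5\sqrt5/6)\approx0.62<\log2$. Exponential data recorded on a grid of mesh $\ep$ therefore appear to have more entropy than any density with the same variance.

\section{Proofs}\label{se:Proofs}

Let $X$ have distribution $\mu$ on a separable metric space, and write $m:=p_{X,\ep}$. Then $m>0$ $\mu$-a.e. For $m(x)>0$, define
\[
a(x,y):=\mu\big(B_\ep(y)\setminus B_\ep(x)\big),\qquad
J(x,y):=\frac{a(x,y)}{a(x,y)+m(x)},
\]
\[
\tau(x):=\frac1{m(x)}\int_{B_\ep(x)}J(x,y)^2\,\mu(dy)\in[0,1].
\]
The set $S_1$ in the first lemma comes from the random ordering proof of the Caro--Wei bound (see Alon and Spencer, 2016), which is also the second hard-core thinning of Mat\'ern (1960). A second round of selection was used for graphs by Selkow (1994).

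\begin{lemma}\label{le:thin}
There are random countable $\ep$-separated sets $S_1\subseteq S_2$ such that, for all Borel $f\ge0$,
\[
\E\sum_{x\in S_1}f(x)=\int\frac fm\,d\mu,\qquad
\E\sum_{x\in S_2}f(x)=\int\frac{f\,(1+\tau)}{m}\,d\mu .
\]
In particular, $\int_A(1+\tau)m^{-1}d\mu\le N(A)$ for compact $A\subset R^d$.
\end{lemma}

\noindent\textit{Proof:} Let $X_1,X_2,\dots$ be i.i.d.\ from $\mu$. Call $j$ a predecessor of $i$ if $j<i$ and $X_j\in B_\ep(X_i)$. An index is of type 1 if it has no predecessor. It is of type 2 if it has exactly one predecessor, and that predecessor has at least two predecessors. Let $S_1$ consist of the points of type 1, and $S_2$ of the points of either type. If $i$ is of either type and $j$ is a predecessor of $i$, then $j$ has at least two predecessors and is of neither type. So $S_2$ is $\ep$-separated.

Given $X_i=x$, the index $i$ is of type 1 with probability $(1-m(x))^{i-1}$. Summing over $i$ gives the first identity.

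For type 2, fix $x$ with $m(x)>0$. Let $t_1<t_2$ be the first two times at which the sequence visits $B_\ep(x)$, and let $E_x$ be the event that $t_1$ has at least two predecessors. The event $\{t_1<i\le t_2\}\cap E_x$ depends only on $X_1,\dots,X_{i-1}$, and its probability is the conditional probability, given $X_i=x$, that $i$ is of type 2. The gap $t_2-t_1$ is independent of $E_x$ and has mean $1/m(x)$. So these probabilities sum to $P(E_x)/m(x)$.

The point $X_{t_1}$ has distribution $\mu$ conditioned on $B_\ep(x)$, and it is independent of the part of the sequence before it. For fixed $y$, two visits to $B_\ep(y)\setminus B_\ep(x)$ precede the first visit to $B_\ep(x)$ with probability $J(x,y)^2$. Hence $P(E_x)=\tau(x)$, which gives the second identity. \qed

The next lemma uses a classical exchange argument (cf.\ Groemer, 1963, and Cohn and Salmon, 2021). The set $S$ is related to the completely saturated packings of Bowen (2003).

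\begin{lemma}\label{le:pack}
For all compact $A\subset R^d$, we have $\rho\,\vol(A)\le N(A)\le\rho\,\vol(A^\ep)$. Moreover, there is an $\ep$-separated set $S$ with $|S\cap A^\ep|\ge\rho\,\vol(A)$ for all compact $A$.
\end{lemma}

\noindent\textit{Proof:} Let $P_L$ be an $\ep$-separated subset of $C_L:=[-L/2,L/2]^d$ of largest cardinality, so that $|P_L|/L^d\to\rho$. For any compact $K$,
\begin{equation}\label{eq:avg}
\int_{R^d}|P_L\cap(K+t)|\,dt=|P_L|\,\vol(K).
\end{equation}
For $K=A$, the integrand is at most $N(A)$ and vanishes outside a set of volume $(1+\mathrm{o}(1))L^d$. Letting $L\to\infty$ gives $\rho\,\vol(A)\le N(A)$.

If $A+t\subseteq C_L$, then
\begin{equation}\label{eq:swap}
|P_L\cap(A^\ep+t)|\ge N(A).
\end{equation}
Otherwise we could delete these points from $P_L$, insert $N(A)$ separated points of $A+t$, and obtain a larger separated subset of $C_L$. Such $t$ form a set of volume $(1-\mathrm{o}(1))L^d$. So \eqref{eq:avg} with $K=A^\ep$ gives $N(A)\le\rho\,\vol(A^\ep)$.

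Finally, along a sequence $L\to\infty$, the counting measures of $P_L$ converge vaguely to the counting measure of an $\ep$-separated set $S$. Since $A^\ep$ is compact, \eqref{eq:swap} with $t=0$ gives $|S\cap A^\ep|\ge N(A)\ge\rho\,\vol(A)$. \qed

We also need a marriage theorem for measures. Matching point sets with Lebesgue measure in this way goes back to Laczkovich (1992).

\begin{lemma}\label{le:hall}
Let $\lambda,\kappa$ be locally finite Borel measures on $R^d$ with $\lambda(A)\le\kappa(A^\ep)$ for all compact $A$. Then there is a measure $\pi$ on $G:=\{(x,y):\|x-y\|\le\ep\}$ whose first marginal is $\lambda$ and whose second marginal is at most $\kappa$.
\end{lemma}

\noindent\textit{Proof:} We use the following form of Theorem 11 in Strassen (1965). Two finite measures of equal mass on compact metric spaces have a coupling supported by a closed relation, provided that the first measure of each closed set is at most the second measure of its image under the relation.

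Let $K$ be a closed ball. Apply this theorem to $\lambda$ on $K$ and $\kappa$ on $K^\ep$, with the relation $G$, after adding to $K$ an isolated point of mass $\kappa(K^\ep)-\lambda(K)$ that is related to every point. Discarding the extra point gives a measure $\pi_K$ on $G$ with first marginal $\lambda|_K$ and second marginal at most $\kappa$. These measures are uniformly bounded on compact sets. Let $\pi$ be a vague limit as $K$ increases to $R^d$. If $f$ is continuous with compact support, then so are $f(x)$ and $f(y)$ as functions on $G$. Hence both marginal conditions pass to the limit. \qed

\noindent\textit{Proof of Theorem \ref{th:main}:} (i) Put $w:=m/(1+\tau)$ and $\lambda(dx):=\mu(dx)/w(x)$. By Lemmas \ref{le:thin} and \ref{le:pack},
\[
\lambda(A)\le N(A)\le\rho\,\vol(A^\ep)\quad\mbox{for compact }A.
\]
Let $\pi$ be given by Lemma \ref{le:hall} with $\kappa=\rho\,\vol$. We can write $\pi(dx,dy)=\rho\,k(y,dx)\,dy$, where each $k(y,\cdot)$ has mass at most one. The measure $w(x)\pi(dx,dy)$ is a probability measure with first marginal $\mu$. Let $(X,X')$ have this distribution. Then $\|X-X'\|\le\ep$, and $X'$ has the density
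\[
g(y)=\rho\int w(x)\,k(y,dx)\le\rho .
\]
For $s>1$, Jensen's inequality gives $g(y)^s\le\rho^s\int w(x)^sk(y,dx)$. Integrating over $y$ and using $w\le m$, we obtain
\begin{equation}\label{eq:refined}
q_s(X')\le\rho^{s-1}\int\Big(\frac m{1+\tau}\Big)^{s-1}d\mu\le\rho^{s-1}q_{s,\ep}(X)=\gamma^{s-1}\tilde q_{s,\ep}(X).
\end{equation}
For $s<1$, both inequalities are reversed. In either case we take logarithms and divide by $1-s$.

(ii) Let $S$ be as in Lemma \ref{le:pack}. Apply Lemma \ref{le:hall} with $\lambda=\vol$ and with $\kappa$ giving mass $1/\rho$ to each point of $S$. This yields functions $k_z\ge0$, $z\in S$, such that $k_z$ vanishes outside the closed $\ep$-ball around $z$, and
\[
\sum_{z\in S}k_z=1\ \mbox{ a.e.},\qquad\int k_z\le\frac1\rho .
\]
(For a densest lattice, the indicators of the Voronoi cells have these properties.) Round $x$ to $z$ with probability $k_z(x)$. Then $a_z:=P(X^\circ=z)=\int p_Xk_z$. The measure $\rho k_z(x)dx$ has mass at most one, so $(\rho a_z)^s\le\rho\int p_X^sk_z$ for $s>1$. Since $S$ is $\ep$-separated,
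\begin{equation}\label{eq:round}
\tilde q_{s,\ep}(X^\circ)=b_\ep^{1-s}\sum_{z\in S}a_z^s\le\gamma^{1-s}q_s(X).
\end{equation}
For $s<1$, the inequality is reversed, and (ii) follows.

(iii) Let $U$ be uniform on $B_L(0)$, so that $h_s(U)=\log b_L$. A density supported in a set of volume $v$ has $h_s\le\log v$. By (ii), any $X'$ with a density and with $\|X'-U^\circ\|\le R$ satisfies
\[
h_{s,\ep}(U^\circ)-h_s(X')\ge\log\gamma-\log(b_{L+R+\ep}/b_L).
\]
By (i), any $Z$ with $\|Z-U\|\le R$ satisfies
\[
h_{s,\ep}(Z)-h_s(U)\le\log\gamma+\log(b_{L+R+\ep}/b_L).
\]
It remains to let $L\to\infty$. \qed

\noindent\textit{Proof of Theorem \ref{th:limit}:} (i) The vectors $Z_n'$ from Theorem \ref{th:main}(i) also converge in distribution to $Z$. By duality, $q_s(Z)^{1/s}$ is the supremum of $\E f(Z)$ over continuous compactly supported $f$ with $\int|f|^{s/(s-1)}\le1$, whether or not it is finite. Hence
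\begin{equation}\label{eq:lsc}
\liminf q_s(Z_n')\ge q_s(Z),
\end{equation}
and \eqref{eq:refined} gives the first assertion.

For the second, let $\mu,m,a,J,\tau$ refer to $Z_n$, and put
\[
q:=q_{s,\ep}(Z_n),\qquad\bar\tau:=q^{-1}\int m^{s-1}\tau\,d\mu .
\]
Since $s\ge2$ and $0\le\tau\le1$, we have $(1+\tau)^{1-s}\le1-\tau/2$. So the first inequality in \eqref{eq:refined} gives
\[
q_s(Z_n')\le\gamma^{s-1}\tilde q_{s,\ep}(Z_n)\,(1-\bar\tau/2).
\]
By assumption, $\gamma^{s-1}\tilde q_{s,\ep}(Z_n)\to q_s(Z)\in(0,\infty)$. Thus \eqref{eq:lsc} forces $\bar\tau\to0$.

In the following double integrals, $(x,y)$ ranges over pairs with $\|x-y\|<\ep$, and the measure is $\mu\times\mu$. By definition,
\begin{equation}\label{eq:theta}
q\,\theta_{s,\ep}(Z_n)=\iint m(y)^{s-2}\,\frac{a(x,y)}{m(y)},\qquad a(x,y)\le m(y).
\end{equation}
Fix $K\ge1$, and let $N_0$ be the value of $N$ on a closed $\ep$-ball, which does not depend on $\ep$. Lemma \ref{le:thin} gives
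\[
\mu\{x\in B_\ep(y):m(x)<m(y)/K\}\le\frac{m(y)}K\int_{B_\ep(y)}\frac{d\mu}m\le\frac{N_0\,m(y)}K .
\]
So the pairs with $m(x)<m(y)/K$ contribute at most $N_0q/K$ to \eqref{eq:theta}. For the pairs with $m(y)<m(x)/K$, the integrand is at most $m(x)^{s-2}$, and the same bound follows on interchanging $x$ and $y$.

For the remaining pairs, $m(y)^{s-2}\le K^{s-2}m(x)^{s-2}$ and
\[
\frac{a(x,y)}{m(y)}=J(x,y)\,\frac{a(x,y)+m(x)}{m(y)}\le2K\,J(x,y).
\]
Now $\iint m(x)^{s-2}=q$ and $\iint m(x)^{s-2}J^2=q\bar\tau$. By the Cauchy--Schwarz inequality, we conclude that
\[
\theta_{s,\ep}(Z_n)\le\frac{2N_0}K+2K^{s-1}\sqrt{\bar\tau}.
\]
Let $n\to\infty$ and then $K\to\infty$.

(ii) Let $Z_n$ have the empirical distribution of the data, so that $q_{r,\ep}(Z_n)=n^{-1}\sum_i(k_i/n)^{r-1}$. We have $Q_n\ge n^{-1}\sum_i((k_i-r+1)_+/n)^{r-1}$. By Minkowski's inequality,
\[
\tilde Q_n^{1/(r-1)}\ge\tilde q_{r,\ep}(Z_n)^{1/(r-1)}-\frac{r-1}{nb_\ep}.
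\]
Since $nb_\ep\to\infty$, part (i) gives
\begin{equation}\label{eq:liminf}
\liminf\tilde Q_n\ge q^\circ:=\gamma^{1-r}q_r(X)>0,
\end{equation}
which proves (ii).

(iii) The empirical distributions of the rounded samples converge weakly to the distribution of $X$ almost surely. So \eqref{eq:liminf} holds almost surely, and $\E(q^\circ-\tilde Q_n)_+\to0$ by bounded convergence. Also $\E\tilde Q_n=\tilde q_{r,\ep}(X^\circ)\le q^\circ$ by unbiasedness and \eqref{eq:round}. Therefore
\[
\E|\tilde Q_n-q^\circ|\le2\,\E(q^\circ-\tilde Q_n)_+\to0,
\]
and (iii) follows. \qed

\noindent\textit{Proof of Theorem \ref{th:max}:} Moving a vector by at most $\ep$ changes the standard deviation of its inner product with $u\in R^d$ by at most $\ep\|u\|\le(\ep/\sigma)(u^T\Sigma u)^{1/2}$.

If $\mathrm{Cov}(X)\preceq\Sigma$, the vector $X'$ from Theorem \ref{th:main}(i) therefore has $\mathrm{Cov}(X')\preceq(1+\ep/\sigma)^2\Sigma$. Hence
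\[
h_{s,\ep}(X)\le h_s(X')+\log\gamma\le h_s^*(\Sigma)+d\log(1+\ep/\sigma)+\log\gamma .
\]
Conversely, let $X$ be Student-$r$ with covariance $(1-\ep/\sigma)^2\Sigma$. Then $\mathrm{Cov}(X^\circ)\preceq\Sigma$, and Theorem \ref{th:main}(ii) gives the lower bound.

The vectors $Z_\ep$ are bounded in $L_2$. So they are tight, and any limit $Z$ along a sequence $\ep\to0$ is centred with $\mathrm{Cov}(Z)\preceq\Sigma$. By the bounds just proved and Theorem \ref{th:limit}(i), $h_s(Z)\ge h_s^*(\Sigma)$. This forces $\mathrm{Cov}(Z)=\Sigma$, and $Z$ is Student-$r$ by the uniqueness of the maximizer. The assertion on $\theta_{s,\ep}$ now follows from Theorem \ref{th:limit}(i). \qed

\noindent\textit{Proof of Theorem \ref{th:breg}:} Write $p:=p_Y$. The integral of $\gamma(p^{s-1}-c)_+^{1/(s-1)}$ is continuous in $c$, equals $\gamma>1$ at $c=0$, and decreases strictly until it reaches zero. So $c>0$ is well defined. The density $g^*$ vanishes on the non-empty open set $\{0<p^{s-1}<c\}$, so $g^*\ne p$.

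For a density $g\in L_s$, put
\[
\Phi(g):=\int\Big(p^s+\frac{\gamma^{1-s}}{s-1}\,g^s-\frac s{s-1}\,g\,p^{s-1}\Big).
\]
For $u,v\ge0$ and $s\ge2$, we have $u^s-v^s-sv^{s-1}(u-v)\ge|u-v|^s$. This follows by integrating $|t^{s-1}-v^{s-1}|\ge|t-v|^{s-1}$ over $t$ between $u$ and $v$. Also
\[
\gamma^{1-s}(g^*)^{s-1}-p^{s-1}=(c-p^{s-1})_+-c .
\]
Since $\int(g-g^*)=0$ and $(c-p^{s-1})_+\,g^*=0$, we get
\begin{equation}\label{eq:strong}
\Phi(g)-\Phi(g^*)\ge\frac{\gamma^{1-s}}{s-1}\int|g-g^*|^s+\frac s{s-1}\int(c-p^{s-1})_+\,g .
\end{equation}
In particular, $\Phi(g^*)\le\Phi(p)=(\gamma^{1-s}-1)q_s(Y)/(s-1)<0$.

By uniform continuity, $(p_{Y,\ep}(x)/b_\ep)^{s-1}-p(x')^{s-1}\to0$ uniformly over $\|x-x'\|\le\ep$. Hence $\tilde q_{s,\ep}(Y)\to q_s(Y)$, and
\[
\tilde q_{(1,s-1),\ep}(X,Y)=\E\,p(X')^{s-1}+\mathrm{o}(1)
\]
uniformly over all couplings with $\|X-X'\|\le\ep$. If $g$ is the density of $X'$ from Theorem \ref{th:main}(i), then \eqref{eq:refined} gives $B_{s,\ep}(X,Y)\ge\Phi(g)-\mathrm{o}(1)$, uniformly in $X$. If $X$ has density $g^*$, then \eqref{eq:round} gives $B_{s,\ep}(X^\circ,Y)\le\Phi(g^*)+\mathrm{o}(1)$. So the infimum tends to $\Phi(g^*)$.

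For near-minimizers $X_\ep$, it follows from \eqref{eq:strong} that the densities $g_\ep$ of $X_\ep'$ converge to $g^*$ in $L_s$. As $g^*$ has compact support, $\int|g_\ep-g^*|=2\int(g^*-g_\ep)_+\to0$. Hence $X_\ep'$, and with it $X_\ep$, converges in distribution to the law with density $g^*$. \qed

\noindent\textit{Proof of Theorem \ref{th:holder}:} Let $\mathcal A$ and $\mathcal B$ be independent random sets, obtained as the set $S_1$ of Lemma \ref{le:thin} for $X$ and for $Y$, with radius $\delta$. Give their points the weights $u_x:=p_{X,\delta}(x)$ and $v_y:=p_{Y,\delta}(y)$, and let $M$ be their matrix. By Lemma \ref{le:thin},
\[
\E\|u\|_r^r=q_{r,\delta}(X),\qquad\E\|v\|_r^r=q_{r,\delta}(Y),\qquad
\E\sum_{y\in\mathcal B\cap B_\ep(x)}v_y=p_{Y,\ep}(x)\ \mbox{ for each }x .
\]
By monotone convergence, the bound $\|Mv\|_r\le\Lambda_r\|v\|_r$ also holds for countable sets. We use in turn $p_{X,\ep}\le p_{X,\delta}$ with Lemma \ref{le:thin}, Jensen's inequality given $\mathcal A$, and H\"older's inequality for sums and for expectations:
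\begin{align*}
q_{\rb,\ep}(X,Y)&\le\E\sum_{x\in\mathcal A}u_x^{r_1}p_{Y,\ep}(x)^{r_2}
\le\E\sum_{x\in\mathcal A}u_x^{r_1}(Mv)_x^{r_2}\\
&\le\Lambda_r^{r_2}\,\E\big(\|u\|_r^{r_1}\|v\|_r^{r_2}\big)
\le\Lambda_r^{r_2}\,q_{r,\delta}(X)^{r_1/r}q_{r,\delta}(Y)^{r_2/r}.
\end{align*}

Conversely, take finite $\delta$-separated sets $\mathcal A,\mathcal B$ with $M\ne0$. Let $v$ be a probability vector at which $M$ attains its norm, and let $u$ be the probability vector proportional to $Mv$. Give $X$ and $Y$ the distributions $u$ and $v$. Then
\[
q_{\rb,\ep}(X,Y)=\sum_xu_x^{r_1}(Mv)_x^{r_2}=\|M\|_{\ell_r\to\ell_r}^{r_2}\,\|u\|_r^{r_1}\|v\|_r^{r_2},
\]
while $q_{r,\delta}(X)=\|u\|_r^r$ and $q_{r,\delta}(Y)=\|v\|_r^r$. Thus $C=\Lambda_r^{r_2}$.

Two observations give (i)--(iii). First, if an $\ep$-ball contains at most $\nu$ points of any $\delta$-separated set, then all row and column sums of $M$ are at most $\nu$, and so $\Lambda_r\le\nu$. Second, suppose that a $\delta$-separated lattice or finite subgroup $\mathcal L$ has $\nu$ points in a ball $B_\ep(z)$. Let $\mathcal B$ be the part of $\mathcal L$ in a large ball, and let $\mathcal A=z+\mathcal B$. All but a vanishing proportion of the rows of $M$ have at least $\nu$ ones. Applying $M$ to a constant vector gives $\Lambda_r\ge\nu$.

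(i) An open cube of side $2\ep$ splits into $2^d$ parts, in each of which all distances are less than $\ep$. For the lower bound, take $\mathcal L=\ep Z^d$ and $z=(\ep/2,\dots,\ep/2)$.

(ii) The upper bound is the argument of Rankin (1955). If $x_1,\dots,x_k\in B_\ep(0)$ are $\delta$-separated, then their pairwise inner products are negative, so $k\le d+1$. Moreover,
\[
k(k-1)\delta^2\le\sum_{i,j}\|x_i-x_j\|^2\le2k\sum_i\|x_i\|^2<2k^2\ep^2 ,
\]
that is, $(k-1)(\delta^2-2\ep^2)<2\ep^2$. The stated value $\nu$ is the largest $k$ satisfying both conditions. The set $(\delta/\sqrt2)\{j\in Z^\nu:\sum_i j_i=1\}$ is a translate of a $\delta$-separated lattice of rank $\nu-1\le d$. It contains the $\nu$ scaled coordinate vectors, whose squared distance from their centroid is $\delta^2(\nu-1)/(2\nu)<\ep^2$.

(iii) Two records that differ from $z$ only within the same $k$ coordinates are at distance at most $k$. So a ball contains at most $\binom dk$ separated records. Index the coordinates by distinct $t_1,\dots,t_d\in F$, and let $\mathcal L$ be the Reed--Solomon code formed by the values of polynomials of degree less than $d-k$. It is $(k+1)$-separated. Let $z$ consist of the values of $t^{d-k}$. For each set $I$ of $d-k$ coordinates, the polynomial $t^{d-k}-\prod_{i\in I}(t-t_i)$ gives a word of $\mathcal L$ that agrees with $z$ exactly on $I$. These are $\binom dk$ distinct words in $B_\ep(z)$.

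(iv) View $M$ as a bipartite graph on $\mathcal A$ and $\mathcal B$. Its $\ell_2$-norm is the maximum of $2\sum_{xy}f_xf_y/\sum_xf_x^2$ over functions $f\neq 0$ on the vertices, where the first sum is over edges.

For the upper bound, a slight dilation followed by a perturbation puts the vertices in general position without losing edges or separation. Among six points of an open disc of radius $\ep$, two subtend an angle of at most $60^\circ$ at the centre and are at distance less than $\ep$. So all degrees are at most 5. If two edges $xy$ and $x'y'$ with distinct endpoints $x,x'\in\mathcal A$ and $y,y'\in\mathcal B$ crossed, we would have
\[
\|x-x'\|+\|y-y'\|\le\|x-y\|+\|x'-y'\|<2\ep ,
\]
which is impossible. So the graph is planar and bipartite, and any $e$ edges meet at least $e/2$ vertices. By Hall's theorem, it has an orientation with all out-degrees at most 2. Following Hayes (2006), for an edge $x\to y$ use $2f_xf_y\le tf_x^2+t^{-1}f_y^2$ with $t=\sqrt{3/2}$. Summing over edges bounds the norm by $2t+3/t=2\sqrt6$.

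For the lower bound, let $e_k$, with $k$ taken modulo 5, be unit vectors at consecutive angles of $72^\circ$. The points $ie_k+je_{k+1}$, for integers $i,j\ge0$, are the vertices of a tiling of the plane by congruent rhombi. Call $i+j$ the level of a vertex, and split the vertices by the parity of their level. Two vertices of the same parity in a common rhombus are at distance at least $2\sin36^\circ>1.1$. Two vertices in no common rhombus are at distance at least $2\sin72^\circ$, since the rhombi at a vertex cover the disc of radius $\sin72^\circ$ around it. By scaling we may take $\ep=1.1$. Then both classes are $\ep$-separated, and every side of a rhombus is an edge.

In the graph of sides, the origin has degree 5 and all other vertices have degree 4. There are $5(2l+1)$ edges between levels $l$ and $l+1$. Put $A_L:=\sum_{l<L}(2l+1)^{-1}$. Let $f=1-A_l/A_L$ on level $l\le L$, and $f=0$ on higher levels. Then
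\[
2\sum_{xy}f_xf_y=4\sum_xf_x^2+f_0^2-\sum_{xy}(f_x-f_y)^2=4\sum_xf_x^2+1-\frac5{A_L}.
\]
Since $A_L\to\infty$, this exceeds $4\sum_xf_x^2$ for large $L$. Hence $\Lambda_2>4$. \qed

\bigskip\noindent{\large\textbf{References}}

\begin{reflist}
\item Alon, N., Gibbons, P.B., Matias, Y., Szegedy, M.: Tracking join and self-join sizes in limited storage. Jour.\ Comput.\ Syst.\ Sci.\ \textbf{64} (2002) 719--747
\item Alon, N., Spencer, J.H.: The Probabilistic Method, 4th ed. Wiley, Hoboken (2016)
\item Alon, N., Yuster, R.: The 123 theorem and its extensions. Jour.\ Combin.\ Theory Ser.\ A \textbf{72} (1995) 322--331
\item Bowen, L.: On the existence of completely saturated packings and completely reduced coverings. Geom.\ Dedicata \textbf{98} (2003) 211--226
\item Cohn, H., Kumar, A., Miller, S.D., Radchenko, D., Viazovska, M.: The sphere packing problem in dimension 24. Ann.\ Math.\ \textbf{185} (2017) 1017--1033
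\item Cohn, H., Salmon, A.: Sphere packing bounds via rescaling. arXiv:2108.10936 (2021)
\item Conway, J.H., Sloane, N.J.A.: Sphere Packings, Lattices and Groups, 3rd ed. Springer, New York (1999)
\item Costa, J., Hero, A., Vignat, C.: On solutions to multivariate maximum $\alpha$-entropy problems. Lecture Notes in Computer Science \textbf{2683} (2003) 211--228
\item Groemer, H.: Existenzs\"atze f\"ur Lagerungen im Euklidischen Raum. Math.\ Z.\ \textbf{81} (1963) 260--278
\item Hales, T.C.: A proof of the Kepler conjecture. Ann.\ Math.\ \textbf{162} (2005) 1065--1185
\item Hayes, T.P.: A simple condition implying rapid mixing of single-site dynamics on spin systems. In: Proc.\ 47th IEEE FOCS (2006) 39--46
\item K\"allberg, D., Leonenko, N., Seleznjev, O.: Statistical inference for R\'enyi entropy functionals. arXiv:1103.4977 (2011)
\item K\"allberg, D., Seleznjev, O.: Estimation of entropy-type integral functionals. arXiv:1209.2544 (2012)
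\item Klartag, B.: Lattice packing of spheres in high dimensions using a stochastically evolving ellipsoid. arXiv:2504.05042 (2025)
\item Kolmogorov, A.N., Tikhomirov, V.M.: $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. Uspekhi Mat.\ Nauk \textbf{14}(2) (1959) 3--86
\item Laczkovich, M.: Uniformly spread discrete sets in $R^d$. Jour.\ London Math.\ Soc.\ \textbf{46} (1992) 39--57
\item Leinster, T., Cobbold, C.A.: Measuring diversity: the importance of species similarity. Ecology \textbf{93} (2012) 477--489
\item Leinster, T., Meckes, M.W.: Maximizing diversity in biology and beyond. Entropy \textbf{18} (2016) 88
\item Leonenko, N., Seleznjev, O.: Statistical inference for the $\ep$-entropy and the quadratic R\'enyi entropy. Jour.\ Multivariate Analysis \textbf{101} (2010) 1981--1994
\item Li, J., Madiman, M.: A combinatorial approach to small ball inequalities for sums and differences. Combin.\ Probab.\ Comput.\ \textbf{28} (2019) 100--129
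\item Likos, C.N., Watzlawek, M., L\"owen, H.: Freezing and clustering transitions for penetrable spheres. Phys.\ Rev.\ E \textbf{58} (1998) 3135--3144
\item Mat\'ern, B.: Spatial Variation. Medd.\ Statens Skogsforskningsinstitut \textbf{49}(5) (1960)
\item Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Tur\'an. Canad.\ Jour.\ Math.\ \textbf{17} (1965) 533--540
\item Rafiei, D., Deng, F.: Similarity join and similarity self-join size estimation in a streaming environment. arXiv:1806.03313 (2018)
\item Rankin, R.A.: The closest packing of spherical caps in $n$ dimensions. Proc.\ Glasgow Math.\ Assoc.\ \textbf{2} (1955) 139--144
\item Rogers, C.A.: Packing and Covering. Cambridge University Press (1964)
\item Selkow, S.M.: A probabilistic lower bound on the independence number of graphs. Discrete Math.\ \textbf{132} (1994) 363--365
\item Strassen, V.: The existence of probability measures with given marginals. Ann.\ Math.\ Statist.\ \textbf{36} (1965) 423--439
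\item S\"ut\H{o}, A.: Ground state at high density. Commun.\ Math.\ Phys.\ \textbf{305} (2011) 657--710
\item Viazovska, M.: The sphere packing problem in dimension 8. Ann.\ Math.\ \textbf{185} (2017) 991--1015
\end{reflist}

\end{document}
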